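# Finite axiomatizability of partially ordered groupoids of relations with a conjunctive operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are 223 binary operations on binary relations that are defined by conjunctions of atomic formulas. For each of them we decide whether the class of groupoids of relations, ordered by inclusion, is finitely axiomatizable in first-order logic. The answer is positive for 109 operations and negative for 114. The associative operations form 23 clusters, five of which were left open by Bredikhin et al. For these five we give explicit infinite bases of quasi-identities of the ordered classes and prove that no finite axiom system exists. We do the same for a sixth cluster, whose published axiom system is incomplete. For these six clusters we also find bases of identities and decide whether the unordered classes are finitely axiomatizable.

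**Keywords:** algebra of relations, conjunctive operation, finite axiomatizability, quasi-variety, partially ordered groupoid, partially ordered semigroup.

## Introduction

An algebra of relations is an algebra whose elements are binary relations on a set and whose operations are prescribed operations on relations. Inclusion gives it a partial order. The axiomatic study of such algebras was started by Tarski [1] and put in a general setting by Schein [2]. The usual questions about a class of algebras of relations are the following.

1. Which axioms describe the class, and do finitely many suffice?
2. Which identities define the variety it generates?
3. Is the class a quasi-variety, or even a variety?

An operation is *conjunctive* if it is defined by a conjunction of atomic formulas without equality. Bredikhin [3] found axiom systems for one such operation, the Cartesian product of reflexive projections. The closest work to ours is that of Bredikhin et al. [4]. They divide the associative binary conjunctive operations into 23 clusters and state finite axiom systems for the ordered classes of clusters 1–18. Clusters 19–23 are left open.

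We axiomatize the ordered classes of these five clusters and correct the result for cluster 15. We also drop associativity and decide finite axiomatizability of the ordered class for every binary conjunctive operation.

We take from [4] the use of two-point blocks in representations, the sets denoted below by $L_x$ and $R_x$, and the orders in the proof of Corollary 2. The negative results follow the standard plan of constructing non-representable structures that satisfy all short axioms. Compare [5] for relation algebras and [6, 7] for quasi-varieties of semigroups.

## 1. Preliminary

Let $M$ be the monoid of all maps $m:\{0,1\}\to\{0,1\}$ under composition. We identify $m$ with the pair $(m(0),m(1))$ and write
$$l=(0,0),\qquad e=(0,1),\qquad c=(1,0),\qquad r=(1,1).$$
Then $e$ is the identity, $cc=e$, $cl=r$, $cr=l$, and $lm=l$, $rm=r$ for all $m$. The monoid acts on pairs by $(u_0,u_1)m=(u_{m(0)},u_{m(1)})$.

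Put $G=\{e,c\}$ and $D=\{l,r\}$. We omit braces around singletons, and **a subscript denotes a union**: for example, $e_l=\{e,l\}$, $c_D=\{c,l,r\}$ and $G_l=\{e,c,l\}$. Juxtaposition of subsets denotes their product in $M$.

A binary conjunctive operation is given by a pair $\alpha=(A,B)$ of nonempty subsets of $M$. On the set $Rel(U)$ of relations on $U$ it acts by
$$\rho\sigma=\{p\in U\times U:\ pA\subseteq\rho,\ pB\subseteq\sigma\}.$$
The code of $\alpha$ in [4] consists of the characteristic vectors of $A$ and $B$ in the order $l,e,c,r$. As in [4], we exclude $\alpha=(l,l)$ and $\alpha=(r,r)$, which leaves 223 operations.

We write $R^{\le}\{\alpha\}$ for the class of partially ordered groupoids embeddable in some $(Rel(U),\alpha,\subseteq)$, and $R\{\alpha\}$ for the class of their groupoid reducts. The varieties they generate are $Var^{\le}\{\alpha\}$ and $Var\{\alpha\}$. Let $W=(Rel(\{0,1\}),\alpha,\subseteq)$. Its elements are the 16 subsets of $M$.

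Interchanging $A$ and $B$ reverses the multiplication. Interchanging $l$ and $r$ in both sets gives an isomorphic structure, by conversion of relations. The orbits under these two symmetries are the *clusters*. There are 120 unordered pairs of nonempty subsets of $M$, and 32 of them are fixed by $l\leftrightarrow r$. Hence there are $(120+32)/2-1=75$ clusters.

The *coefficient* $t[y]\subseteq M$ of a variable $y$ in a term $t$ is defined by
$$y[y]=e,\qquad z[y]=\varnothing\ \text{ for a variable } z\ne y,\qquad (st)[y]=A\,s[y]\cup B\,t[y].$$
By induction, $p$ belongs to the value of $t$ if and only if $p\,t[y]$ is contained in the value of $y$ for every $y$. Consequently, **$s\le t$ is an identity of $R^{\le}\{\alpha\}$ if and only if $t[y]\subseteq s[y]$ for every $y$.** For necessity, give each $y$ the value $s[y]$ in $W$ and consider the pair $e$.

A *loop* $(u,u)$ belongs to the value of a term exactly when it belongs to the values of all variables of that term.

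## 2. Main results

Tables 1 and 2 list 42 and 33 distinct clusters, so together they contain all 75. The last column gives the numbers of clusters and of operations in each row. The middle columns contain data for the proof.

**Table 1. Finitely axiomatizable classes**

| Row | $(A,B)$ | $\theta(l)$ | $\theta(r)$ | Number |
|---|---|---|---|---|
| 1 | $(e,e)$, $(e,l)$, $(e,D)$, $(e,e_l)$, $(e,e_D)$, $(e_l,l)$, $(e_l,e_l)$, $(e_D,D)$, $(e_D,e_D)$ | – | – | 9; 22 |
| 2 | $A\in\{c,c_l,c_D,G,G_l,M\}$, $B=D$ | $\varnothing$ | $D$ | 6; 16 |
| 3 | $A\in\{c,c_l,c_D,G,G_l,M\}$, $B=l$ | $l$ | $Al$ | 6; 24 |
| 4 | $(c,M)$, $(G,M)$, $(G_l,M)$, $(M,M)$, $(G_l,G_l)$, $(G_l,e)$, $(M,e)$ | $\varnothing$ | $M$ | 7; 17 |
| 5 | $(c,e)$, $(c,c)$, $(c,G)$, $(G,e)$, $(G,G)$ | $\varnothing$ | $\varnothing$ | 5; 8 |
| 6 | $(c,c_D)$, $(c_l,c_l)$, $(c_l,c_D)$, $(c_D,c_D)$, $(c_D,e_D)$ | $\varnothing$ | $D$ | 5; 11 |
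| 7 | $(e_D,l)$ | – | – | 1; 4 |
| 8 | $(l,r)$, $(l,D)$, $(D,D)$ | – | – | 3; 7 |

**Table 2. Classes with no finite axiom system**

| Row | $(A,B)$ | $X$ | $Y$ | $V$ | $Z$ | Premises | $q$ | Number |
|---|---|---|---|---|---|---|---|---|
| 1 | $A\in\{e_l,e_r,e_D,c_l,c_r,c_D\}$, $B\supseteq G$ | $AA$ | $e$ | $M$ | $D$ | $(a_iv)v,\ b$ | $(bv)v$ | 14; 48 |
| 2 | $A=e_l$, $B\in\{r,D,e_r,e_D,c_r,c_D\}$ | $A$ | $e$ | $B$ | $D$ | $a_iv,\ b$ | $bv$ | 6; 22 |
| 3 | $A\in\{e_l,e_D\}$, $B\in\{c,c_l\}$ | $A$ | $e$ | $B$ | $D$ | $a_iv,\ b$ | $bv$ | 4; 14 |
| 4 | $(c_l,c)$, $(c_l,c_r)$, $(G_l,c)$, $(G_l,G)$, $(G_l,G_r)$ | $A$ | $B\cup e$ | – | $D$ | $a_ib,\ b$ | $bb$ | 5; 16 |
| 5 | $(e,c_D)$ | $c_D$ | $e$ | – | $D$ | $ba_i$ | $b(a_1b)$ | 1; 2 |
| 6 | $(e,c_l)$ | $e_D$ | $e_l$ | $c_l$ | $r$ | $b(va_i)$ | $b(vb)$ | 1; 4 |
| 7 | $(c_l,r)$ | $c_l$ | $e_r$ | – | $c_D$ | $a_ib,\ b$ | $(ba_1)b$ | 1; 4 |
| 8 | $(G_l,r)$ | $G_l$ | $r$ | $M$ | $c_D$ | $a_ib,\ (vv)b$ | $(vb)b$ | 1; 4 |

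**Theorem 1.** *Let $\alpha$ be any of the 223 binary conjunctive operations.*

1. *The class $R^{\le}\{\alpha\}$ is a quasi-variety if and only if $\alpha$ lies outside the clusters of $(l,r)$ and $(l,D)$. In that case it is generated by $W$.*
2. *If the cluster of $\alpha$ is in Table 1, then $R^{\le}\{\alpha\}$ is finitely axiomatizable in first-order logic.*
3. *If the cluster of $\alpha$ is in Table 2, then $R^{\le}\{\alpha\}$ is not finitely axiomatizable in first-order logic.*

Table 1 includes the operation $(l,r)$ of [3] and 17 associative clusters treated in [4]. The remaining six associative clusters are in Table 2. We use their numbers and representatives from [4]:

| Cluster | 15 | 19 | 20 | 21 | 22 | 23 |
|---|---|---|---|---|---|---|
| Code | 10011100 | 11011100 | 11111100 | 11111101 | 11000101 | 01101101 |
| $\alpha$ | $(D,e_l)$ | $(e_D,e_l)$ | $(M,e_l)$ | $(M,e_D)$ | $(e_l,e_r)$ | $(G,e_D)$ |

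Consider the conditions
$$x^2y=xy,\quad(1)\qquad xyz=yxz,\quad(2)\qquad x^2y^2=y^2x^2,\quad(3)$$
$$x^3=x^2,\quad(4)\qquad xy^2z=xyz,\quad(5)\qquad xyx=x^2y^2,\quad(6)$$
$$xy\le y,\quad(7)\qquad xy\le x,\quad(7^*)$$
$$(x\le yz\ \wedge\ x\le uv)\Rightarrow x\le yv.\quad(8)$$
For $n\ge1$, with $y$ abbreviating $y_1\cdots y_n$, consider also
$$\Big(x\le z\ \wedge\ \bigwedge_{i=1}^n x\le wy_i\ \wedge\ y^2\le yzy\Big)\Rightarrow x\le wz,\qquad(Q_n)$$
$$\Big(x\le z\ \wedge\ \bigwedge_{i=1}^n x\le y_iw\ \wedge\ y^2\le yzy\Big)\Rightarrow x\le zw.\qquad(Q_n^*)$$
Put $\Sigma_1=\{(1),(2)\}$, $\Sigma_2=\{(1),(3)\}$ and $\Sigma_3=\{(3),(4),(5),(6)\}$.

**Theorem 2.** *For the six representatives above, $R^{\le}\{\alpha\}$ is the class of partially ordered semigroups satisfying the following axioms.*

1. *Cluster 15: $\Sigma_1$, $(7)$, $(8)$ and all $(Q_n)$.*
2. *Clusters 19, 20, 21: $\Sigma_2$, $(7)$, $(7^*)$, $(8)$ and all $(Q_n)$.*
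3. *Cluster 22: $\Sigma_3$, $(7)$, $(7^*)$, $(8)$, all $(Q_n)$ and all $(Q_n^*)$.*
4. *Cluster 23: $\Sigma_3$, $(7)$, $(7^*)$, $(8)$ and all $(Q_n)$.*

*The dual operations are described by the dual axioms.*

**Remark.** Statement 7 of the theorem in [4] assigns the same axioms to cluster 15 and to cluster 14, which is represented by $(D,G)$. These classes differ. For $(D,G)$, condition $(Q_1)$ fails in $W$ at $x=z=\{e\}$, $w=M$, $y_1=G$, because $wy_1=G$ and $y_1^2=wz=\varnothing$. Theorem 2 supplies the missing axioms for cluster 15, and Theorem 1 shows that no finite correction is possible.

**Corollary 1.** *For each of the six representatives, the identities listed in Theorem 2 define $Var^{\le}\{\alpha\}$ among partially ordered semigroups. The class $R^{\le}\{\alpha\}$ is not a variety.*

**Corollary 2.** *For the same representatives, $R\{\alpha\}$ is the semigroup variety defined by $\Sigma_1$ for cluster 15, and by $\Sigma_2$ for clusters 19–21. For clusters 22 and 23, $R\{\alpha\}$ is a quasi-variety with no finite axiom system, and $Var\{\alpha\}$ is the semigroup variety defined by $\Sigma_3$.*

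For cluster 15 the corollaries confirm statements of [4].

## 3. The proof

Let $S$ be a partially ordered groupoid, and write ${\uparrow}x=\{s:x\le s\}$. For a family $(F_m)_{m\in M}$ of up-sets of $S$, put $F_X=\bigcap_{m\in X}F_m$, with $F_\varnothing=S$. We call the family a *frame* if
$$st\in F_m\iff s\in F_{mA}\ \text{ and }\ t\in F_{mB}\qquad(m\in M).\tag{9}$$
Equivalently, $s\mapsto\{m:s\in F_m\}$ is a monotone homomorphism into $W$. It is a frame *at $x$* if $F_e={\uparrow}x$. In a frame, the value of a term $t$ lies in $F_X$ if and only if the value of each variable $y$ lies in $F_{X\,t[y]}$.

An up-set $P$, possibly empty, is *prime* if $st\in P\iff s,t\in P$. For $m\in D$, condition (9) says precisely that $F_m$ is prime. The least prime set containing a set $E$ is denoted by $\langle E\rangle$. We also put
$$L_x=\{s:\ x\le sw\text{ for some }w\},\qquad R_x=\{t:\ x\le wt\text{ for some }w\}.$$

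**Lemma.** *Every $S\in R^{\le}\{\alpha\}$ has a frame at each of its elements. If $A\cup B$ meets $G$, or if $A=B=D$, then the converse holds, and $R^{\le}\{\alpha\}$ consists of the structures embeddable in powers of $W$.*

*Proof.* If $S$ consists of relations, then $F_m=\{s:pm\in s\text{ for all }p\in x\}$ is a frame at $x$.

Conversely, choose a frame $F^x$ at each $x$ and put $U=S\times\{0,1\}$. Attach an up-set $H_p$ to every $p\in U\times U$ as follows. For $p=((x,i),(x,j))$, take $H_p=F^x_{(i,j)}$. For a pair $p$ joining different blocks $\{x\}\times\{0,1\}$, take $H_p=\varnothing$ if $A\cup B$ meets $G$, and $H_p=H_{pl}\cap H_{pr}$ if $A=B=D$. In all cases,
$$st\in H_p\iff s\in\bigcap_{m\in A}H_{pm}\ \text{ and }\ t\in\bigcap_{m\in B}H_{pm}.$$
Thus $s\mapsto\{p:s\in H_p\}$ is a monotone homomorphism. If $s\not\le t$, then $((s,0),(s,1))$ belongs to the image of $s$ and not to that of $t$. So the map is an embedding.

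Frames at all elements also give an embedding in a power of $W$. Conversely, if $S$ embeds in such a power, then the componentwise intersection of all frames with $x\in F_e$ is a frame at $x$. ∎

**Step 1. Statement 1 of Theorem 1.** Since $W$ is finite, the structures embeddable in its powers form a quasi-variety. The Lemma therefore covers all clusters except those of $(l,r)$ and $(l,D)$.

For these two operations put $d(t)=\{u:(u,u)\in t\}$. Then $tt=d(t)\times d(t)$, and a nonempty product $st$ has range $d(t)$. Hence, if $st=st'$ is not a least element, then $tt=t't'$. This fails in $W^2$ for $s=t'=(M,\varnothing)$ and $t=(M,M)$. So these classes are not closed under products.

**Step 2. Statement 2 of Theorem 1, rows 1–7 of Table 1.** Let $S$ be an ordered groupoid of relations and let $x\in S$. We construct a frame at $x$ whose four sets are definable with parameters. Only finitely many formulas, independent of $S$ and $x$, will be used. By the Lemma, the class is then axiomatized among partially ordered groupoids by one sentence: *for every $x$, some choice of these formulas and of their parameters defines a frame at $x$.*

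Suppose that ${\uparrow}x$ contains no product. Take $F_e={\uparrow}x$ and $F_c=F_l=F_r=\varnothing$. The right side of (9) could hold only if $A=B=e$ or $A=B=c$. In those cases $x=(xx)(xx)$ is a product. So this family is a frame.

Now suppose that ${\uparrow}x$ contains a product, and start with any frame $F$ at $x$. Whenever $uv\in F_X$, we have
$$F_{XA}=\{s:sv\in F_X\},\qquad F_{XB}=\{t:ut\in F_X\}.\tag{10}$$
In particular, $F_A$ and $F_B$ are nonempty and definable.

*Row 1.* Here $BA=BB=B$, so $F_B$ is prime. Put $F'_e=F_e$, $F'_c=\varnothing$ and $F'_l=F'_r=F_B$. Since $A=e$ or $A=e\cup B$, we have $F'_A=F_A$ and $F'_B=F_B$. Both sides of (9) are false for $m=c$. Thus $F'$ is a definable frame at $x$.

*Rows 2–6: a change of frame.* Put $\theta(e)=e$ and $\theta(c)=A$, take $\theta(l)$ and $\theta(r)$ from Table 1, and let $\theta(X)=\bigcup_{m\in X}\theta(m)$. For $A=c,c_l,c_D,G,G_l,M$ we have, respectively, $AA=e,e_D,e_D,G,M,M$. Substitution gives
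$$\theta(A)=A,\qquad\theta(B)=B,\qquad\theta(cA)=AA,\qquad\theta(cB)=AB,$$
and $\theta(m)A=\theta(m)B=\theta(m)$ for $m\in D$. Hence $F'_m=F_{\theta(m)}$ is a frame at $x$. The sets $F'_c=F_A$ and $F'_l\in\{S,F_B\}$ are definable. It remains to deal with $F'_r$.

*Rows 2 and 5.* Here $F'_r$ is $F_B$ or $S$.

*Rows 3 and 4.* Here $\theta(r)\in\{AA,AB\}$, so by (10) we are done if $F_A$ contains a product. This is always so for $(c_D,l)$ and $(M,l)$, where $u\in F_A$ implies $(uu)u\in F_A$. In row 4 we are also done if $A$ or $B$ equals $M$.

In the remaining cases, $F'_c=F_A$ contains no product and $r\notin A\cup B$. Replace $F'_r$ by $\varnothing$. Condition (9) is unchanged for $m=e$, and both its sides remain false for $m=c$.

*Rows 6 and 7.* Put $E=F_{e_D}$. For $(c_D,e_D)$ and $(e_D,l)$ this set is $F_B$ or $F_A$. In the other four cases $BB=e_D$, and $s\in E$ implies $ss\in F_{c_D}\subseteq F_B$. So $E$ is either empty or definable by (10).

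Any two elements $s,t\in E$ occur in a term whose value lies in $E$. Use $st$ for $(e_D,l)$, use $(su)t$ with $u\in F_A$ for $(c_D,e_D)$, and use $(st)(st)$ otherwise. The sets $\langle s\rangle$, $s\in E$, therefore form a directed family, and
$$\langle E\rangle=\bigcup_{s\in E}\langle s\rangle.$$
We claim that
$$\langle s\rangle=\{t:\ s(ss)\le t(tt)\}\ \text{ in row 6},\qquad \langle s\rangle=\{t:\ ss\le st\}\ \text{ in row 7}.$$
In row 6, the inequality says that $pM\subseteq s$ implies $pM\subseteq t$. This defines a prime set because $MA=MB=M$. In row 7, it says that $t$ contains all loops of $s$, which also defines a prime set. Both sets contain $s$, and the form of the inequalities shows that they lie in every prime set containing $s$. This proves the claim. Thus $\langle E\rangle$ is definable, and $E\subseteq\langle E\rangle\subseteq F_D$.

In row 7, replace $F_r$ by $\langle E\rangle$ and $F_c$ by $\varnothing$. This preserves $F_A$ and $F_B=F_l$ and gives a definable frame.

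In row 6 we also have $F_{c_D}\subseteq\langle E\rangle$. Indeed, let $s\in F_{c_D}$. For $(c_D,e_D)$ we have $sv\in E$ for any $v\in F_B$, and in the other cases $ss\in E$. Now if $X\in\{A,B,cA,cB\}$ contains $r$, then $\theta(X)\in\{e_D,c_D\}$, so $F'_X\subseteq\langle E\rangle$. Replacing $F'_r=F_D$ by $\langle E\rangle$ therefore changes none of these four sets $F'_X$, and gives a definable frame.

**Step 3. Statement 2 of Theorem 1, row 8 of Table 1.** Say that an up-set $H$ *links* $(P,P')$ if (9) holds for $m=e$ with $F_e=H$, $F_l=P$, $F_r=P'$. If some up-set links $(P,P')$, then so does the up-set generated by $\{st:s\in F_A,\ t\in F_B\}$. Hence the following condition is a first-order sentence.

> For all $x,y$, neither of which is a least element, the sets $L_x,R_x$ are prime, ${\uparrow}x$ links $(L_x,R_x)$, and every pair in $\{L_x,R_x\}\times\{L_y,R_y\}$ is linked by some up-set.

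Suppose that it holds. We may assume $|S|>1$. Repeat the construction of the Lemma with blocks only for the elements $x$ that are not least. Attach $L_x$ and $R_x$ to the loops at $(x,0)$ and $(x,1)$, and attach ${\uparrow}x$ to $((x,0),(x,1))$. To every other pair attach an up-set linking the sets at the loops of its ends. This gives an embedding, since $s\not\le t$ implies that $s$ is not least.

Conversely, let $S\subseteq Rel(U)$. For nonempty $\Delta\subseteq U$, the set
$$P_\Delta=\{s:(u,u)\in s\text{ for all }u\in\Delta\}$$
is prime. The pair $(P_\Delta,P_{\Delta'})$ is linked by $\{s:\Delta\times\Delta'\subseteq s\}$. A pair with an empty component is linked by $\varnothing$, because $A\cup B=D$.

Let $x$ be an element that is not least, so that $x\ne\varnothing$. If ${\uparrow}x$ contains no product, then $L_x=R_x=\varnothing$. Otherwise $L_x=F_A$ and $R_x=F_B$ for the frame given at the start of the proof of the Lemma. Each of these sets is then $P_\Delta$, where $\Delta$ is the domain of $x$, its range, or their union. In both cases ${\uparrow}x$ links $(L_x,R_x)$. So the sentence holds in $S$.

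**Step 4. Statement 3 of Theorem 1.** Fix a row of Table 2 and an integer $n>6$. We construct a finite ordered groupoid $S_n\notin R^{\le}\{\alpha\}$ satisfying every quasi-identity of $W$ with fewer than $n/3$ multiplication signs. Here quasi-identities are written with inequalities only. This suffices, because by Step 1 and compactness a finite axiom system would yield a finite basis of quasi-identities.

Let $T$ be the groupoid of all terms in $x,b,v,a_1,\dots,a_n$, omitting $v$ if the row does not specify $V$. Define a homomorphism $h:T\to W$ by
$$h(x)=e,\qquad h(a_i)=X,\qquad h(b)=Y,\qquad h(v)=V.$$
The premises of the row are taken for all $i=1,\dots,n$. Computing their coefficients and those of $q$ gives two facts.

**(a)** We have $e\in h(\pi)$ for every premise $\pi$, but $e\notin h(q)$.

**(b)** In any frame, if the values of all premises lie in $F_e$, then all $a_i$ lie in $F_X$. If in addition $b\in F_{X\cap D}$, then $q\in F_e$.

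Call a term *thin* if at most one of the variables $a_1,\dots,a_n$ occurs in it. We next prove the following.

**(c)** In rows 1–6, let $m\in G\cap h(st)$. If $mA$ meets $Z$, then $s$ is thin, and if $mB$ meets $Z$, then $t$ is thin. In rows 7 and 8, every term $t$ with $e\in h(t)$ is thin.

*Row 1.* Since $A$ meets $G$ and $B\supseteq G$, every occurrence of a variable other than the leftmost one contributes all of $G$ to its coefficient. But $G\not\subseteq X$. So every term whose value meets $G$ is thin.

*Row 2.* Since $r\notin X$, a term whose value contains $r$ involves no $a_i$. If $e\in h(st)$, then $e\in h(s)$ and $r\in h(t)$. If $c\in h(st)$, then $c,r\in h(s)$. In the latter case, since $e\in A$, the value of the leftmost variable contains $c$. This forces $c\in B$, and so $e\in h(t)$. By induction, every term whose value meets $G$ is thin.

*Rows 3, 5 and 6.* Here both $A$ and $B$ meet $G$. So if the value of a term meets $G$, the values of all its subterms do too. Moreover, $h(a_ia_j)\cap G=\varnothing$, since $G\subseteq A\cup B$ and $G\not\subseteq X$. A term whose value contains $r$ is built from the $a_i$ alone. Consequently, a term whose value contains $r$ and meets $G$ is one of the variables $a_i$.

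This proves (c) in rows 5 and 6, where $mA$ misses $Z$, and $mB$ meets $Z$ only if it contains $r$. In row 3 it shows that no value contains $\{c,r\}$. Since $\{c,r\}\subseteq cA$, no product has $c$ in its value. Thus $m\in G\cap h(st)$ implies $m=e$, $t=v$ and $e\in h(s)$. Induction shows that $st$ is thin.

*Rows 4 and 7.* No value of a variable contains $D$, so no value of a term does. Let $m\in G$ and $mA\subseteq h(s)$. If $s$ were a product, the value of its left factor would contain $mAA\supseteq D$. Hence $s$ is a variable. In row 4 the same argument applies to $t$ whenever $B$ meets $D$, since then $BB\supseteq D$. In row 7, $e\in h(st)$ implies that $s$ is a variable and $r\in h(t)$, so $t$ involves no $a_i$.

*Row 8.* If $e\in h(st)$, then $e\in h(s)$ and $r\in h(t)$. So $t$ involves no $a_i$, and induction applies. This proves (c).

For each $i$ define a homomorphism $g_i:T\to W$ by $g_i(a_i)=g_i(x)=\varnothing$ and, for the other variables $y$,
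$$g_i(y)=h(y)\cap D\ \text{ in rows 1–6},\qquad g_i(y)=h(y)\ \text{ in rows 7, 8}.$$
Put
$$h_i(t)=(h(t)\setminus Z)\cup(g_i(t)\cap Z).$$

**(d)** For any $s,t\in T$, the equality $h_i(st)=h_i(s)h_i(t)$ fails for at most three indices $i$.

In rows 1–6 we have $Z\subseteq D$. Thus $h_i(t)$ equals $h(t)\setminus Z$ if $a_i$ occurs in $t$, and equals $h(t)$ otherwise. The two sides of the equality have the same loops, since $h$ and $g_i$ are homomorphisms. An element of $G$ in the right side lies in $h(st)$, hence in the left side. Conversely, let $m\in G\cap h(st)$. Then $mA\subseteq h_i(s)$ unless $mA$ meets $Z$ and $a_i$ occurs in $s$. By (c), this excludes at most one index. The same applies to $t$.

In rows 7 and 8, let $f_i$ be the homomorphism that sends $a_i$ to $\varnothing$ and agrees with $h$ on the other variables. Both $A$ and $B$ meet $D$, so $f_i$ sends every product involving $x$ to $\varnothing$. Hence $f_i(t)\cap Z=g_i(t)\cap Z$ for all $t$. Since $M\setminus Z=\{e\}$, it follows that $h_i(t)=f_i(t)$ unless $e\in h(t)$ and $a_i$ occurs in $t$. By (c), each of $s,t,st$ excludes at most one index. This proves (d).

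Define a preorder on $T$ by
$$s\preceq t\iff h(s)\setminus Z\subseteq h(t)\setminus Z\ \text{ and }\ g_i(s)\subseteq g_i(t)\text{ for all }i.$$
Note that $s\preceq t$ implies $h_i(s)\subseteq h_i(t)$ for all $i$.

Take a quasi-identity of $W$ with $k<n/3$ multiplication signs, and a substitution in $T$ satisfying its hypotheses with respect to $\preceq$. Let $s_0\le t_0$ be the resulting conclusion. Each $g_i$ is a homomorphism, so $g_i(s_0)\subseteq g_i(t_0)$. By (d), some $h_i$ respects all $k$ multiplications performed in evaluating the quasi-identity. For this index, $h_i(s_0)\subseteq h_i(t_0)$, and so $h(s_0)\setminus Z\subseteq h(t_0)\setminus Z$. Therefore $s_0\preceq t_0$.

This applies in particular to the two laws of compatibility of order and multiplication, for which $k=2$. The quotient $S_n$ of $T$ by the equivalence associated with $\preceq$ is thus a partially ordered groupoid. It is finite and satisfies all the required quasi-identities.

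It remains to show that $S_n$ is not representable. Put $u=(\cdots(a_1a_2)\cdots)a_n$ and $w=uu$. Then $g_i(w)=\varnothing$ for every $i$. By (c), $h(w)\setminus Z=\varnothing$ in all rows except row 6. In row 6, the subterm $a_1a_2$ shows that $h(w)$ misses $G$, so $h(w)\setminus Z=\{l\}\subseteq Y$. Hence $w\preceq b$ in every row. By (a), $x\preceq\pi$ for all premises $\pi$, while $x\not\preceq q$.

Suppose that $S_n$ had a frame at $x$. By (b), all $a_i$ would lie in the prime set $F_{X\cap D}$. Then so would $w$, and hence $b$. By (b) again, $q\in F_e={\uparrow}x$, a contradiction. The Lemma gives $S_n\notin R^{\le}\{\alpha\}$. Theorem 1 is proved. ∎

**Step 5. Theorem 2.** For all six operations, $AA=A$, $BB=B$ and $AB=BA$. In a word of length at least two, the first position contributes $A$ to the coefficient of its letter, the last contributes $B$, and each interior position contributes $AB$. Moreover:

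- for cluster 15, $AB=A$;
- for clusters 19–21, $B\subsetneq A=AB$;
- for clusters 22 and 23, $A$ and $B$ are incomparable and $A\cup B=AB$.

Also $e\in B$ in all cases, and $e\in A$ except for cluster 15. This gives the stated identities. Condition (8) is immediate from the definition of the operation.

To verify $(Q_n)$, assume its hypotheses and take $p\in x$. The loops $pm$, $m\in B\cap D$, belong to every $y_i$, hence to $y^2$, hence to $z$. Since $B\cap G=e$ and $p\in z$, we get $pB\subseteq z$. Also $pA\subseteq w$, so $p\in wz$. For cluster 22 the dual argument gives $(Q_n^*)$.

For sufficiency, let $S$ satisfy the relevant axioms. Fix $x$ and write $L=L_x$, $R=R_x$. By (8),
$$x\le st\iff s\in L\ \text{ and }\ t\in R.\tag{11}$$

The system $\Sigma_2$ implies (2), since $xyz=x^2y^2z=y^2x^2z=yxz$. Each of the three systems $\Sigma_j$ therefore implies (4), (5) and $xyzt=xzyt$. So the value of a word of length at least three depends only on its first letter, its last letter and its set of interior letters.

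We claim that, for $E\subseteq S$,
$$\langle E\rangle=\{s:\ y^2\le ysy\text{ for some product }y\text{ of one or more elements of }E\}.\tag{12}$$
The right side is an up-set, contains $E$ by (4), and lies in every prime set containing $E$. If $y^2\le ysty$, then (7) gives $y^2\le ysy$ and $y^2\le yty$. Conversely, if $y^2\le ysy$ and $z^2\le ztz$, then for $g=yz$ we have
$$g^2=g\,y^2z^2g\le g\,(ysy)(ztz)\,g=g\,st\,g.$$
So the right side is prime, which proves (12).

By (11), a single $w\in L$ satisfies $x\le wy$ for all $y\in R$. Hence (12), (7) and the axioms $(Q_n)$ give
$${\uparrow}x\cap\langle R\rangle=R.\tag{13}$$
For cluster 22 we likewise obtain ${\uparrow}x\cap\langle L\rangle=L$.

Put $F_e={\uparrow}x$ and define the other sets as follows.

| Cluster | $F_c$ | $F_l$ | $F_r$ |
|---|---|---|---|
| 15, 19 | $\varnothing$ | $\langle R\rangle$ | $L$ |
| 20 | $L$ | $\langle R\rangle$ | $L$ |
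| 21, 23 | $L$ | $\langle R\rangle$ | $\langle R\rangle$ |
| 22 | $\varnothing$ | $\langle L\rangle$ | $\langle R\rangle$ |

For clusters 15 and 19–21 the set $L$ is prime. Indeed, $x\le stw=tsw$ gives $s,t\in L$. Conversely, if $s\in L$ and $x\le tw=t(tw)$, then $tw\in R$, so $x\le stw$. Since $tw\in R$ implies $t\in\langle R\rangle$, this also shows that $L\subseteq\langle R\rangle$. For clusters 19–23 we have $L\subseteq{\uparrow}x$ by $(7^*)$.

In every case, then, $F_l$ and $F_r$ are prime, $F_A=L$ and $F_B=R$. By (11), condition (9) holds for $m=e,l,r$.

Consider $m=c$. For clusters 15, 19 and 22, both sides of (9) are false. For clusters 20 and 21, we have $F_{cA}=F_{cB}=L$, and (9) says that $L$ is prime. For cluster 23, by (13), condition (9) reads
$$st\in L\iff s\in L\ \text{ and }\ t\in L\cap R.$$
If $x\le stw$, then $s\in L$, while $x\le tw$ and $x\le st$ by (7) and $(7^*)$. Conversely, $t\in L\cap R$ gives $x\le t^2=t\,t^2$. So $t^2\in R$, and $s\in L$ yields $x\le st^2$, that is, $st\in L$.

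We have constructed a frame at every $x$, and the Lemma completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** For a word $t$, let $I(t)$ be the set of letters whose coefficient contains $AB$. Let $s\le t$ hold in $R^{\le}\{\alpha\}$, so that $I(t)\subseteq I(s)$. We derive this inequality from the listed identities.

For clusters 15 and 19–21, $I(t)$ is the set of letters occurring in a non-final position. By (1) and (2), a word is determined by this set and its last letter. If $s$ and $t$ have the same last letter, then $s\le t$ follows from (7). For cluster 15 this is always the case, since only the last letter has $e$ in its coefficient. Otherwise all letters of $t$ lie in $I(s)$, and $s=ts\le t$ by $(7^*)$.

For clusters 22 and 23, $I(t)$ consists of the letters that are interior or repeated. If the first letter $y$ of $t$ is repeated, then $t=y^2t$ by (4) and (6). By (3), the dual statement holds for the last letter. Squaring interior letters by (5), we bring every word of length at least two to the form
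$$t=\lambda(t)\Big(\prod_{y\in I(t)}y^2\Big)\mu(t).\tag{14}$$
Here $\lambda(t)$ is the first letter if that letter is not in $I(t)$, and is empty otherwise. The factor $\mu(t)$ is defined dually.

If $t$ is a letter, it occurs in $s$, and (7), $(7^*)$ apply. Otherwise $s$ also has length at least two. Comparing coefficients shows that a nonempty $\lambda(t)$ equals $\lambda(s)$ or lies in $I(s)$, and similarly for $\mu(t)$. So the form (14) of $t$ is obtained by deleting letters from
$$\lambda(s)\Big(\prod_{y\in I(s)}y^2\Big)^3\mu(s)=s.$$
Again (7) and $(7^*)$ give $s\le t$.

Thus $Var^{\le}\{\alpha\}$ has the stated finite basis. By Theorem 1 it differs from $R^{\le}\{\alpha\}$. ∎

**Proof of Corollary 2.** Let $S$ be a semigroup, and let $S^1$ be $S$ with an identity adjoined. Following [4], define $s\le t$ by $s\in S^1t$ in the case of $\Sigma_1$, and by $s\in S^1tS^1$ in the case of $\Sigma_2$. By (2), these are compatible preorders. They satisfy (7), and the second also satisfies $(7^*)$.

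By (1) and (2), we have $yz=z$ whenever $y$ is a non-final factor in some factorization of $z$. This gives antisymmetry. Indeed, if $s=ut$ and $t=u's$, then $t=u'ut$, so $s=ut=t$. If $s=utv$ and $t=u'sv'$ with $v\in S$, then the same rule gives $ts=s^2=s$ and $t^2=t$, and then $st=t$. Now (3) yields $s=t$.

The rule also shows that $x\le wy$ implies $x=wx$. Hence $x\le wy$ and $x\le z$ imply $x\le wz$. This gives all $(Q_n)$ and, with (7), condition (8). Theorem 2 now proves the assertions for clusters 15 and 19–21.

For clusters 22 and 23, the sets $e,A,B,AB$ are distinct, so the coefficients of a word determine its form (14). Hence $\Sigma_3$ defines $Var\{\alpha\}$. By the Lemma, $R\{\alpha\}$ is the quasi-variety generated by the semigroup reduct of $W$.

To see that it has no finite basis, we may assume by duality that $(A,B)$ is $(e_l,e_r)$ or $(e_D,G)$. Carry out the construction of Step 4 with $X=A$, $Y=B$, $Z=D$ and without $v$. Property (c) holds by the argument for row 2 or row 1, respectively. So (d) holds, and $S_n$ satisfies any fixed finite set of quasi-identities of $W$ once $n$ is large. With $w$ as in Step 4, consider
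$$(a_1b=\dots=a_nb\ \wedge\ w=wb)\ \Rightarrow\ a_1b=(a_1b)b.\tag{15}$$

This holds for relations. If $p\in a_1b$, then the loops in $p(A\cap D)$ belong to every $a_i$, hence to $w$, hence to $b$. Thus $p(A\cup B)\subseteq b$, and $p\in(a_1b)b$. The opposite inclusion is $(7^*)$.

However, (15) fails in $S_n$. All the terms $a_ib$ have the same $h$-value, and all their $g_j$-values are empty. The terms $w$ and $wb$ have $h$-values contained in $D$ and empty $g_j$-values. So the hypotheses of (15) hold in $S_n$. The conclusion fails, because $e\in h(a_1b)$ and $e\notin h((a_1b)b)$. Therefore $R\{\alpha\}$ has no finite basis of quasi-identities and, by compactness, no finite axiom system. ∎

## Conclusion

Finite axiomatizability of $R^{\le}\{\alpha\}$ is now decided for all 223 binary conjunctive operations: it holds in 42 clusters and fails in 33. Six of the latter clusters are associative, and their ordered classes are described by the explicit axioms of Theorem 2.

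In the positive cases our proof produces a first-order sentence, but not a short list of quasi-identities. We have not given explicit bases of quasi-identities for the 27 non-associative clusters of Table 2 or for the unordered classes of clusters 22 and 23. Finite axiomatizability of $R\{\alpha\}$ for non-associative operations is also not addressed here.
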